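# A short proof of convergence for the multi-walker chain

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-walker chain (MWC) of Bian, Ni, Cheng and Zhang is a model for local community detection in which each walker restarts at nodes favored by the others. Its two convergence theorems were proved through the ergodic theory of stochastic matrix products. We base both on one subtraction: the restart terms cancel between two walks that use the same restart vectors. Let $\mathbf P$ be any finite stochastic matrix, followed with probability $0<\alpha<1$. If the restart vectors are periodic from iteration $\tau_p$ on, then at iteration $\tau\ge\tau_p$ a walker is within $\alpha^{\tau-\tau_p}$, in total variation, of an exactly periodic orbit. With or without periodicity, the rows of the $n$-step transition matrix differ by exactly $\alpha^n$ times the corresponding row differences of $\mathbf P^n$. The proofs take a few lines each, invoke no outside theorem, and need neither irreducibility nor aperiodicity. The published iteration counts follow, with small corrections of rounding, norm and strictness; examples show that the uncorrected versions are false. We also shorten the proof of the one-step error bound for partial updating.

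**Keywords** Local community detection · Random walk with restart · Multi-walker chain · Weak ergodicity

## 1 Introduction

Local community detection asks for a well-connected set of nodes around a given query node. A standard tool is random walk with restart (RWR), in which one walker repeatedly returns to the query. The multi-walker chain [1,2] uses several walkers instead, and sends each of them back to the nodes that the others currently favor.

This interaction makes the transition matrix of a walker change over time, so convergence needs an argument. Bian et al. [2] give two theorems. The first says that if the favored nodes eventually repeat with period $T$, then so do the visiting probabilities, up to a tolerance. The second says that, with or without a period, the rows of the accumulated transition matrix become nearly equal. Their proofs show that all products of the transition matrices are irreducible and aperiodic, and then appeal to limit theorems for such products.

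In this paper, we show that these steps can be dropped. Fix one run of MWC and regard its restart vectors as given data. Two walks $\mathbf a$ and $\mathbf b$ that use the same restart vectors satisfy

$$\mathbf a^{(n)}-\mathbf b^{(n)}=(\alpha\mathbf P^\top)^n(\mathbf a^{(0)}-\mathbf b^{(0)}),$$

and the right side involves neither the other walkers nor any time-dependent matrix. The first theorem is this identity for a walker and the same walker $T$ iterations later. The second is this identity for two rows of the accumulated matrix, followed by an elementary inequality that we also prove.

The results hold for every finite stochastic matrix $\mathbf P$, every $0<\alpha<1$, and every rule for choosing the favored nodes. As in [2], periodicity of those nodes is a hypothesis of the first theorem.

Read literally, the statements in [2] are slightly too strong to be true. The first needs its iteration count rounded up, and its tolerance halved if the error is measured in the $\ell_1$ norm. The second needs a non-strict inequality at one endpoint. We prove both with these corrections, and give runs of MWC on which the uncorrected statements fail.

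## 2 Related work

**Convergence of MWC** The closest work is [2], and we know of no later proof of its theorems. Its Lemma 1 establishes irreducibility and aperiodicity of the products, using a criterion of Wu [14]. Its Theorem 1 then applies the ergodic theorem to the product over one period and takes a rate estimate from [8]. Its Theorem 2 uses Wolfowitz's theorem [13], and obtains the rate from a cited product inequality [6,13] and a computation of ergodicity coefficients. That last step would suffice for Theorem 2 by itself, but it leaves the product inequality to the literature. Our proof needs only a single-matrix inequality, proved in full, and also yields an exact formula. Later work on interacting walkers in multiple networks [9] concerns a different model, whose convergence comes from a decay factor.

**Random walks with restart** Cancelling the restart term is the standard way to analyze the PageRank iteration with a fixed restart vector; see Gleich [4, Theorem 2.2]. It is closely related to the bound on the second eigenvalue of the Google matrix [7,10]. Rossi and Gleich [11] let the restart vector vary with time. In continuous time, they show that sinusoidal restarts produce oscillations around the PageRank vector of the mean restart vector [5]. Corollary 1 below is a discrete counterpart.

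**Ergodicity coefficients** The inequality in Sect. A.2 and its proof are classical. They go back to Markov (see [12]) and were developed by Dobrushin [3] and Hajnal [6]. Neither this inequality nor the cancellation is new. Our contribution is the choice of walks to compare, which makes these two facts sufficient for MWC.

## 3 Multi-walker chain

This section fixes the notation and recalls the model of [2].

### 3.1 Preliminaries

Let $V$ be a finite set of nodes, $\mathbf P$ a row-stochastic matrix on $V$, and $0<\alpha<1$. Vectors are columns, $\mathbf 1$ is the all-ones vector, and $\mathbf u_i$ is the unit vector of node $i$. We write

$$\|\mathbf z\|=\tfrac12\|\mathbf z\|_1 .$$

For probability vectors $\mathbf a$ and $\mathbf b$, the number $\|\mathbf a-\mathbf b\|$ is their total variation distance. The positive and negative parts of $\mathbf a-\mathbf b$ have equal mass, so

$$\|\mathbf a-\mathbf b\|_\infty\le\|\mathbf a-\mathbf b\|=1-\sum_w\min\{\mathbf a(w),\mathbf b(w)\}\le1. \tag{1}$$

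### 3.2 The MWC model

There are $K\ge2$ walkers $W_1,\dots,W_K$, all starting at the query node $q$. In each group iteration, the visiting probabilities of $W_k$ are updated by

$$\mathbf x_k^{(\tau+1)}=\alpha\mathbf P^\top\mathbf x_k^{(\tau)}+(1-\alpha)\mathbf v_k^{(\tau)},\qquad \mathbf x_k^{(0)}=\mathbf u_q. \tag{2}$$

Each walker $W_i$ has a set of *influential nodes*, initially $\{q\}$. The basic rule selects her most probable nodes. Other rules in [2] enlarge this set, for instance by adding its neighbors. Let $\mathbf e_i^{(\tau)}$ be the uniform distribution on the selected set. The restart vector, or *influential vector*, $\mathbf v_k^{(\tau)}$ is the average of $\mathbf e_i^{(\tau)}$ over $i\ne k$. In the sequential schedule of [2, Algorithm 1], the walkers with $i<k$ contribute $\mathbf e_i^{(\tau+1)}$ instead.

Our proofs use only that each $\mathbf v_k^{(\tau)}$ is a probability vector, so they cover all these rules and both schedules. We fix a run and a walker, and drop the subscript $k$.

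### 3.3 The modified transition matrices

Define

$$\mathbb P^{(\tau+1)}=\alpha\mathbf P+(1-\alpha)\mathbf 1(\mathbf v^{(\tau)})^\top,\qquad \mathbb P^{(1,n)}=\mathbb P^{(1)}\cdots\mathbb P^{(n)}.$$

These matrices are stochastic. For every probability vector $\mathbf a$,

$$(\mathbb P^{(\tau+1)})^\top\mathbf a=\alpha\mathbf P^\top\mathbf a+(1-\alpha)\mathbf v^{(\tau)}, \tag{3}$$

so multiplying by $(\mathbb P^{(\tau+1)})^\top$ performs one step of Eq. (2).

## 4 Convergence and score vectors

We treat the periodic case first and then the general case. Theorems are numbered as in [2].

### 4.1 Convergence within a period

Suppose that the influential nodes of all walkers repeat with period $T$ from iteration $\tau_p$ on. Under either schedule, this gives

$$\mathbf v^{(\tau+T)}=\mathbf v^{(\tau)}\qquad(\tau\ge\tau_p). \tag{4}$$

For a tolerance $0<\epsilon<1$, put $\tau_c=\tau_p+\lfloor\log\epsilon/\log\alpha\rfloor$.

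**Theorem 1** *Assume Eq. (4). For every $\tau\ge\tau_p$,*

$$\|\mathbf x^{(\tau+T)}-\mathbf x^{(\tau)}\|\le\alpha^{\tau-\tau_p}. \tag{5}$$

*This distance is therefore less than $\epsilon$ for $\tau>\tau_c$, and at most $\epsilon$ for $\tau\ge\tau_p+\lceil\log\epsilon/\log\alpha\rceil$. Moreover, the limits $\mathbf y^{(\tau)}=\lim_{m\to\infty}\mathbf x^{(\tau+mT)}$ exist for $\tau\ge\tau_p$, and satisfy*

$$\mathbf y^{(\tau+T)}=\mathbf y^{(\tau)},\qquad\|\mathbf x^{(\tau)}-\mathbf y^{(\tau)}\|\le\alpha^{\tau-\tau_p}.$$

*Proof* See Sect. A.1. □

By Eq. (1), the same bounds hold for every single entry. For tolerance $\epsilon$ in the $\ell_1$ norm, apply the theorem with $\epsilon/2$.

The statement in [2] writes $\mathbf x^{(\tau+T)}=\mathbf x^{(\tau)}$, up to the tolerance, for $\tau\ge\tau_c$, and names no norm. Its proof works in $\ell_1$, describes the iteration count as a rough estimate, and rounds it up. Section 6 shows that exact equality can fail forever, that $\ell_1$ requires a larger count, and that the case $\tau=\tau_c$ can fail even entrywise.

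The mean-score vector of [2] is built from the period averages $\mathbf h^{(\tau)}=\frac1T\sum_{\mu=1}^T\mathbf x^{(\tau+\mu)}$. For these, the case $\tau=\tau_c$ is valid, and the limit can be identified. Let $\bar{\mathbf v}$ be the average of $\mathbf v^{(\tau)}$ over one period, and let

$$\boldsymbol\pi=(1-\alpha)\sum_{m\ge0}(\alpha\mathbf P^\top)^m\bar{\mathbf v}$$

be the RWR probability vector with restart vector $\bar{\mathbf v}$.

**Corollary 1** *Assume Eq. (4). For every $\tau\ge\tau_p$,*

$$\|\mathbf h^{(\tau+1)}-\mathbf h^{(\tau)}\|\le\frac{\alpha^{\tau-\tau_p+1}}{T},\qquad\|\mathbf h^{(\tau)}-\boldsymbol\pi\|\le\alpha^{\tau-\tau_p+1}.$$

*Both distances are less than $\epsilon$ for $\tau\ge\tau_c$.*

*Proof* See Sect. A.1. □

Averaging over the walkers, the mean-score vector $\frac1K\sum_k\mathbf h_k^{(\tau_c)}$ is within $\epsilon$, in total variation, of the RWR vector with restart vector $\frac1K\sum_k\bar{\mathbf v}_k$.

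### 4.2 The general case

We now drop Eq. (4). For a stochastic matrix $\mathbf A$, let

$$\delta(\mathbf A)=\max_{i,j,w}|\mathbf A(i,w)-\mathbf A(j,w)|,\qquad\lambda(\mathbf A)=1-\min_{i,j}\sum_w\min\{\mathbf A(i,w),\mathbf A(j,w)\}.$$

**Theorem 2** *For every sequence of influential vectors and every $n\ge1$,*

$$\delta(\mathbb P^{(1,n)})=\alpha^n\delta(\mathbf P^n)\le(\alpha\lambda(\mathbf P))^n. \tag{6}$$

*Hence, if $\lambda(\mathbf P)>0$, $\epsilon>0$ and $\nu(\epsilon)=\log\epsilon/\log(\alpha\lambda(\mathbf P))$, then $\delta(\mathbb P^{(1,n)})<\epsilon$ for $n>\nu(\epsilon)$, and $\delta(\mathbb P^{(1,n)})\le\epsilon$ for $n=\nu(\epsilon)$. If $\lambda(\mathbf P)=0$, then $\delta(\mathbb P^{(1,n)})=0$.*

*Proof* See Sect. A.2. □

This is the weak convergence theorem of [2], with the same threshold and without the assumption that $\mathbf P$ is irreducible and aperiodic. The only other difference arises when $\nu(\epsilon)$ is an integer: strict inequality can then fail at $n=\nu(\epsilon)$, as Sect. 6 shows. The equality in Eq. (6) also shows that $\delta(\mathbb P^{(1,n)})$ does not depend on the query, the number of walkers, or the selection rule.

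## 5 Error of partial updating

To save computation, [2] updates only the nodes near a core set. Its error bound also has a short proof.

Let $\mathbf x$ be a probability vector and $\mathbf x'=\alpha\mathbf P^\top\mathbf x+(1-\alpha)\mathbf v$ its exact update. Let the core set $C$ contain the support of $\mathbf v$ and carry mass at least $\theta$ under $\mathbf x$. Let $U$ consist of $C$ and all nodes reachable from $C$ in one step of $\mathbf P$, and put $S=V\setminus U$.

The partial update $\hat{\mathbf x}$ equals $\mathbf x'$ on $U$ and $\mathbf x$ on $S$. Write $\beta$ and $\beta'$ for the masses of $S$ under $\mathbf x$ and $\mathbf x'$. Then $Z=\|\hat{\mathbf x}\|_1=1-\beta'+\beta$, and the one-step error is $\Delta=\|\hat{\mathbf x}/Z-\mathbf x'\|_1$.

**Theorem 3** *In this setting, $\Delta\le2\beta'$ if $Z\le1$, and $\Delta\le2\beta/Z$ if $Z>1$. In both cases, $\Delta\le2(1-\theta)$.*

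*Proof* See Sect. A.3. □

The two cases are also the finer bound of [2, Theorem 4]. Indeed, with $\gamma=1-Z$, the expression $[(\gamma+|\gamma|)(1-\gamma-\beta)+2\beta]/(1-\gamma)$ given there reduces to $2\beta'$ for $\gamma\ge0$ and to $2\beta/Z$ for $\gamma<0$.

## 6 Examples

The following runs of MWC show why the corrections in Sect. 4 are needed. Each graph is unweighted, undirected, connected and not bipartite, so it meets all the assumptions of [2]. The examples work for any $K\ge2$ and either schedule.

### 6.1 Exact equality and the $\ell_1$ norm

Take the cycle on $N=2n+3$ nodes, where $n\ge1$, with the basic rule and $\alpha=0.6$. As long as all restarts go to $q$, each walker has probability at least $0.4$ at $q$. The other nodes form mirror pairs of equal probability, so each has at most $0.3$. By induction, $q$ is always the only influential node. Thus $\tau_p=0$, $T=1$, and

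$$\mathbf x^{(\tau+1)}-\mathbf x^{(\tau)}=\alpha^{\tau+1}(\mathbf P^\top)^\tau(\mathbf P^\top-\mathbf I)\mathbf u_q.$$

This vector is never zero, because $\mathbf P^\top\mathbf u_q\ne\mathbf u_q$ and the eigenvalues $\cos(2\pi j/N)$ of $\mathbf P$ are nonzero for odd $N$.

Walks of lengths $n$ and $n+1$ from $q$ cannot end at the same node, since they would form an odd closed walk shorter than $N$. Hence

$$\|\mathbf x^{(n+1)}-\mathbf x^{(n)}\|_1=2\alpha^{n+1}=1.2\,\alpha^n.$$

This exceeds $\epsilon=1.1\,\alpha^n$, although $n=\lceil\log\epsilon/\log\alpha\rceil$. So in $\ell_1$ the count $\log\epsilon/\log\alpha$ is too small under either rounding.

### 6.2 Rounding down

Take the triangle with $\alpha=0.1$, and use the rule that adds the neighbors of the most probable nodes. Every node is influential from iteration 1 on, so $\tau_p=T=1$.

Put $\mathbf z=\mathbf u_q-\frac13\mathbf 1$. Then $\mathbf P^\top\mathbf z=-\mathbf z/2$ and $\|\mathbf z\|_\infty=2/3$. For $W_1$, Eq. (2) gives

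$$\mathbf x^{(\tau)}=\tfrac13\mathbf 1+0.85\,(-0.05)^{\tau-1}\mathbf z\qquad(\tau\ge1).$$

For $\epsilon=0.02$ we have $\tau_c=2$, but $\|\mathbf x^{(3)}-\mathbf x^{(2)}\|_\infty=0.02975>\epsilon$.

### 6.3 The endpoint in Theorem 2

On the triangle, $\lambda(\mathbf P)=1/2$ and $(\mathbf u_i-\mathbf u_j)^\top\mathbf P^n=(-1/2)^n(\mathbf u_i-\mathbf u_j)^\top$. So Eq. (6) holds with equality throughout. For $\epsilon=(\alpha/2)^n$, we get $\nu(\epsilon)=n$ and $\delta(\mathbb P^{(1,n)})=\epsilon$.

## 7 Conclusion

Within a fixed run of MWC, the influence of the other walkers cancels between any two walks that share it. Comparing a walker with her own time shift gives periodic convergence, provided that the influential nodes are eventually periodic. Comparing two rows gives weak convergence with no such assumption. Neither argument uses the rule that selects the influential nodes, and neither decides when those nodes become periodic.

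## Appendix A

### A.1 The proof of Theorem 1

We begin with the lemma on which both convergence theorems rest.

**Lemma 1** *Let $\mathbf a^{(0)}$ and $\mathbf b^{(0)}$ be probability vectors. Suppose that both are updated by $\mathbf z^{(m+1)}=\alpha\mathbf P^\top\mathbf z^{(m)}+(1-\alpha)\mathbf w^{(m)}$, with the same vectors $\mathbf w^{(m)}$. Then, for $n\ge0$,*

$$\mathbf a^{(n)}-\mathbf b^{(n)}=(\alpha\mathbf P^\top)^n(\mathbf a^{(0)}-\mathbf b^{(0)}),\qquad\|\mathbf a^{(n)}-\mathbf b^{(n)}\|\le\alpha^n.$$

*Proof* Subtracting the two updates removes $\mathbf w^{(m)}$, and the identity follows by induction. The bound follows from $\|\mathbf a^{(0)}-\mathbf b^{(0)}\|\le1$ and

$$\|\mathbf P^\top\mathbf z\|_1\le\sum_i|\mathbf z(i)|\sum_j\mathbf P(i,j)=\|\mathbf z\|_1.\qquad\square$$

*Proof of Theorem 1* By Eq. (4), the sequences $\mathbf a^{(n)}=\mathbf x^{(\tau_p+T+n)}$ and $\mathbf b^{(n)}=\mathbf x^{(\tau_p+n)}$ use the same influential vectors. Lemma 1 gives Eq. (5), and taking logarithms gives the two thresholds.

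Every multiple $lT$ is also a period, so Eq. (5) gives $\|\mathbf x^{(\tau+mT+lT)}-\mathbf x^{(\tau+mT)}\|\le\alpha^{\tau+mT-\tau_p}$ for all $l,m\ge0$. Hence $(\mathbf x^{(\tau+mT)})_m$ is a Cauchy sequence, and its limit is unchanged when $\tau$ is replaced by $\tau+T$. Taking $m=0$ and $l\to\infty$ gives the last bound. □

*Proof of Corollary 1* The first bound is Eq. (5), since $\mathbf h^{(\tau+1)}-\mathbf h^{(\tau)}=(\mathbf x^{(\tau+1+T)}-\mathbf x^{(\tau+1)})/T$.

The definition of $\mathbf h^{(\tau)}$ makes sense for all $\tau\ge-1$. Averaging Eq. (2) over a period gives

$$\mathbf h^{(\tau+1)}=\alpha\mathbf P^\top\mathbf h^{(\tau)}+(1-\alpha)\bar{\mathbf v}\qquad(\tau\ge\tau_p-1).$$

The vector $\boldsymbol\pi$ is fixed by this update. Lemma 1 with $\mathbf a^{(n)}=\mathbf h^{(\tau_p-1+n)}$ and $\mathbf b^{(n)}=\boldsymbol\pi$ gives the second bound. Finally, $\alpha^{\tau_c-\tau_p+1}<\epsilon$. □

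### A.2 The proof of Theorem 2

*Proof* By Eq. (3), row $i$ of $\mathbb P^{(1,n)}$ is obtained from $\mathbf u_i$ by $n$ updates with the vectors $\mathbf v^{(0)},\dots,\mathbf v^{(n-1)}$. These vectors are the same for every $i$. By Lemma 1, rows $i$ and $j$ therefore differ by $\alpha^n(\mathbf u_i-\mathbf u_j)^\top\mathbf P^n$. This proves $\delta(\mathbb P^{(1,n)})=\alpha^n\delta(\mathbf P^n)$.

For a vector $\mathbf f$, let $s(\mathbf f)=\max\mathbf f-\min\mathbf f$. Subtract from rows $i$ and $j$ of $\mathbf P$ their entrywise minimum. The two remainders are nonnegative and have the same sum $r\le\lambda(\mathbf P)$, so

$$(\mathbf P\mathbf f)(i)-(\mathbf P\mathbf f)(j)\le r\max\mathbf f-r\min\mathbf f\le\lambda(\mathbf P)\,s(\mathbf f).$$

Thus $s(\mathbf P\mathbf f)\le\lambda(\mathbf P)s(\mathbf f)$. Since $s(\mathbf u_w)\le1$, it follows that $\delta(\mathbf P^n)=\max_w s(\mathbf P^n\mathbf u_w)\le\lambda(\mathbf P)^n$. This proves Eq. (6), and taking logarithms gives the threshold. □

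### A.3 The proof of Theorem 3

*Proof* The set $S$ is disjoint from $C$, so $\beta\le1-\theta$. It receives no mass from $\mathbf v$ or from $C$, so $\beta'\le\alpha\sum_{i\notin C}\mathbf x(i)\le\alpha(1-\theta)$. In particular, $\beta'\le\alpha<1$ and $Z>0$.

On $U$, both probability vectors $\hat{\mathbf x}/Z$ and $\mathbf x'$ are at least $\mathbf x'/\max\{1,Z\}$. By Eq. (1),

$$\Delta\le2\left(1-\frac{1-\beta'}{\max\{1,Z\}}\right).$$

The right side is $2\beta'$ if $Z\le1$, and $2\beta/Z\le2\beta$ if $Z>1$. Both are at most $2(1-\theta)$. □
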